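\documentclass[11pt]{article}

\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open problem}

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\Alg}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Emp}{\widehat L}
\newcommand{\eps}{\varepsilon}
\newcommand{\WBm}{\mathrm{WB}_{\mathrm{meas}}}
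\newcommand{\UC}{\mathrm{UC}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\PAC}{\mathrm{PAC}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\LM}{\mathsf{LM}}
\newcommand{\Unif}{\mathsf{Unif}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bP}{\boldsymbol\Pi}
\DeclareMathOperator{\code}{code}

\title{The Unrestricted VC Theorem Is Equivalent to\\ the Measurability of All Sets of Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetrization proof of the fundamental theorem of statistical learning needs a measurability hypothesis, which recent work has weakened to null-measurability of the ghost-gap event. We prove a converse. Over ZF+DC, the Vapnik--Chervonenkis theorem for arbitrary classes of Borel sets, stated with outer probabilities, is equivalent to the assertion that every set of reals is Lebesgue measurable. It is therefore equiconsistent with an inaccessible cardinal. Proper agnostic learnability of all VC classes is equivalent to the same assertion together with uniformization. The proof turns any single nonmeasurable set, without a well-ordering, into a counterexample consisting of disjoint finite sets and the whole domain. We then determine which algebras of parameter sets, closed under countable amalgamation, support the fundamental theorem: they are exactly those whose disjoint members can be separated by measurable sets. In ZFC there is no largest such algebra, the theorem for coanalytic parameter sets is equivalent to $\bS^1_2$ measurability, and the theorem for $\bP^1_2$ parameter sets already has the consistency strength of an inaccessible cardinal.
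\end{abstract}

\section{Introduction}

According to the fundamental theorem of statistical learning, a binary concept class of finite VC dimension has uniformly convergent empirical errors and is PAC learnable \cite{VC71,BEHW89}. The theorem is usually quoted for arbitrary classes of measurable concepts. Its proof integrates over the event that some hypothesis behaves differently on a training sample and on a ghost sample, and so it needs a regularity assumption on the class as a whole.

Much work has gone into weakening that assumption. Classical choices are image-admissible Suslin, permissible and well-behaved classes \cite{Dudley84,Pollard84,BEHW89}. Krapp and Wirth identify the maps whose measurability is used in the agnostic proof \cite{KW24}. Gupta shows that the realizable proof needs only null-measurability of the one-sided ghost-gap event, a condition denoted $\WBm$. That paper verifies the condition for Borel-parameterized classes, shows that it survives patching, interpolation and amalgamation of such classes, and asks for the largest closure algebra of this kind \cite{Gupta26}. On the negative side, the assumption cannot simply be deleted. This was shown under the continuum hypothesis by Durst and Dudley and by Blumer et al.\ \cite{DD80,BEHW89}, and recently in ZFC by Campos, Fernandes and Rodrigues \cite{CFR26}. All three counterexamples are built from transfinite well-orderings.

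These results leave a wide gap. The positive ones say what a particular proof uses, and the negative ones rely on far more choice than the existence of a nonmeasurable set. One could still hope that finite VC dimension carries some regularity of its own, so that a better proof would cover all explicitly defined classes, or would need only a small part of Lebesgue measurability.

This paper closes the gap. \emph{Over ZF with dependent choice, the VC theorem without a measurability hypothesis holds if and only if every set of reals is Lebesgue measurable.} The version of the theorem meant here does not assert that any event is measurable. It only bounds outer probabilities, and all its concepts are Borel.

The mechanism is self-reference. A nonmeasurable set gives two disjoint sets $A_0,A_1$ that both have full outer measure for some measure. Regard a point $x$ as an infinite independent sequence, and let $F(x)\in\{0,1\}^\N$ record which of the two sets contains each term. Call a finite tuple \emph{self-describing} if $F$ sends each of its entries to a code for the entire tuple. Distinct self-describing tuples share no entry, so they form a class of VC dimension one. On the other hand, a fixed-point lemma shows that the self-describing tuples of each length have full outer measure. In outline,
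\begin{align*}
  \text{nonmeasurable set}
  &\Longrightarrow \text{self-describing samples of outer probability one}\\
  &\Longrightarrow \text{a VC class that fits these samples with null sets}.
\end{align*}
Only countably many choices are made, and the parameter set of the class is obtained from $A_0$ and $A_1$ by countable amalgamation. The argument therefore applies inside any closure algebra, and in particular at each projective level.

Several ingredients are classical. Sets of full outer measure with very small sections were constructed from a well-ordering by Sierpi\'nski \cite{Sierpinski20}. The relevance of the outer measure of sets of samples to uniform convergence is due to Talagrand \cite{Talagrand87}. Adjoining the whole domain as a target is a device of Blumer et al.\ \cite{BEHW89}. The consistency strength of measurability was determined by Solovay, Shelah and Raisonnier \cite{Solovay70,Shelah84,Raisonnier84}. What is new here is the construction from an arbitrary inseparable pair and the equivalences that follow from it.

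The results are the following.
\begin{enumerate}[label=(\arabic*)]
\item The VC inequality holds whenever the parameter set lies in a closure algebra whose disjoint members can be separated by measurable sets (Theorem~\ref{thm:bridge}).
\item Any pair that cannot be so separated yields a class of VC dimension at most two with no uniform convergence, no proper agnostic learner, and no measurable predictor even in the realizable case (Theorems~\ref{thm:blocks} and~\ref{thm:witness}).
\item Separation is thus the exact criterion for a closure algebra. For algebras closed under complements it coincides with $\WBm$ (Theorem~\ref{thm:criterion}). In general it is strictly weaker, and no largest algebra satisfies it (Theorem~\ref{thm:nolargest}).
\item Over ZF+DC, the unrestricted VC theorem is equivalent to Lebesgue measurability of all sets. Unrestricted proper agnostic learnability is equivalent to measurability plus uniformization (Theorem~\ref{thm:main}, the main result).
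\item In ZFC, one universal quantifier in the definition of the parameter set makes the fundamental theorem equivalent to $\bS^1_2$ measurability. One further alternation gives it large-cardinal strength (Theorem~\ref{thm:projective} and Corollary~\ref{cor:strength}).
\end{enumerate}

The scope has two limits. First, failure is measured in outer probability, as in \cite{KW24,CFR26}. We do not claim that the bad events of our witness have positive inner probability. Second, realizable learnability by a rule that need not be jointly measurable is absent from the equivalences, and it has to be. Pestov proved that every VC class has such a rule under Martin's Axiom \cite{Pestov11}, where nonmeasurable sets exist.

\section{Setting and regularity notions}

We work in ZF+DC, except in statements marked ZFC. This suffices for the measure theory that we use: Fubini's theorem, Lusin's theorem, inner regularity on Polish spaces, and the fact that every nonatomic standard Borel probability space is Borel isomorphic to $[0,1]$ with Lebesgue measure $\lambda$ \cite[Section 17]{Kechris95}.

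All measures are Borel probability measures on standard Borel spaces. A set is \emph{$\mu$-measurable} if it belongs to the completion of $\mu$, and \emph{universally measurable} if this holds for every $\mu$. An \emph{envelope} of an arbitrary set $A$ is a Borel set $E\supseteq A$ with $\mu(E)=\mu^*(A)$. Envelopes exist, and every measurable subset of $E\setminus A$ is null. The set $A$ is \emph{thick} if $\mu^*(A)=1$, that is, if it meets every Borel set of positive measure.

A \emph{concept class} $\C$ is a nonempty family of Borel subsets of a Polish space $\X$. Sets are identified with their indicators. We write $\Pi_\C(n)$ for the largest number of patterns that $\C$ realizes on $n$ points. A \emph{VC class} is a concept class of finite VC dimension $d$; by the Sauer--Shelah lemma it has $\Pi_\C(n)\le\sum_{i\le d}\binom ni$ \cite{Sauer72}. Put $\Z=\X\times\{0,1\}$. For a measure $D$ on $\Z$ and a sample $S=((x_i,y_i))_{i=1}^m$, put
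\[
  L_D(h)=D\{(x,y):h(x)\ne y\},\qquad
  \Emp_S(h)=\frac1m\sum_{i=1}^m\one[h(x_i)\ne y_i].
\]

\begin{definition}[Conclusions of the fundamental theorem]\label{def:conclusions}
All limits below are as $m\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\C$ satisfies $\UC$ (\emph{uniform convergence}) if, for every $\eps>0$,
\[
  \sup_D\,(D^m)^*\{S:\exists h\in\C\ \ |\Emp_S(h)-L_D(h)|>\eps\}\to0.
\]
\item $\C$ satisfies $\CG$ (\emph{consistent hypotheses generalize}) if, for every $\eps>0$,
\[
  \sup_{\mu,\ c\in\C}(\mu^m)^*\{\bar x:\text{some }h\in\C\text{ agrees with }c\text{ on }\bar x
  \text{ and has }\mu(h\triangle c)>\eps\}\to0.
\]
\item $\C$ satisfies $\PAC$ (\emph{proper agnostic learnability}) if there is a map $\Alg:\bigcup_m\Z^m\to\C$ such that, for every $\eps>0$,
\[
  \sup_D\,(D^m)^*\{S:L_D(\Alg(S))>\inf_{h\in\C}L_D(h)+\eps\}\to0.
\]
\item $\C$ satisfies $\MP$ (\emph{measurable prediction}) if there are universally measurable maps $\Alg_m:\Z^m\times\X\to\{0,1\}$ such that
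\[
  \sup_{\mu,\ c\in\C}\mu^{m+1}\bigl\{(\bar x,x):\Alg_m\bigl((x_i,c(x_i))_{i=1}^m,x\bigr)\ne c(x)\bigr\}\to0.
\]
\end{enumerate}
\end{definition}

Property $\CG$ is what the realizable symmetrization argument proves. Property $\PAC$ is the notion of learnability in \cite{KW24}, and it places no regularity requirement on $\Alg$. The predictor in $\MP$ may be improper. Clearly $\UC$ implies $\CG$. It also implies $\PAC$ as soon as there is a map that selects an empirical risk minimizer for each sample.

Let $\LM$ be the statement that every set of reals is Lebesgue measurable. Let $\Unif$ be the statement that every relation $R\subseteq\R\times\R$ contains the graph of a function with the same domain. This is a consequence of the axiom of choice. Samples and Borel sets are coded by reals, so $\Unif$ provides a selection of empirical risk minimizers for every concept class. Hence
\begin{equation}\label{eq:erm}
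  \text{under }\Unif,\text{ every class that satisfies }\UC\text{ satisfies }\PAC.
\end{equation}

We next allow the parameter sets of \cite{Gupta26} to be more general than standard Borel spaces, and allow amalgamation to have countably many inputs.

\begin{definition}[Closure algebra]\label{def:algebra}
Let $P_n\subseteq\Theta_n$, $n\in\N$, be subsets of standard Borel spaces. An \emph{amalgam} of the $P_n$ is a set
\[
  \pi\Bigl(R\cap\prod_nP_n\Bigr),
\]
where $R\subseteq\prod_n\Theta_n$ is Borel and $\pi$ is a Borel map from $R$ to a standard Borel space. A \emph{closure algebra} is a collection $\Gamma$ of subsets of standard Borel spaces that contains the Borel sets and is closed under amalgams. A concept class is \emph{$\Gamma$-parameterized} if it equals $\{e(\theta,\cdot):\theta\in P\}$ for some $P\subseteq\Theta$ in $\Gamma$ and some Borel map $e:\Theta\times\X\to\{0,1\}$.
\end{definition}

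Finite amalgams are included, by padding with one-point spaces. Patching, interpolation and fiber-product amalgamation all produce a Borel evaluator on a finite amalgam of parameter sets, so they preserve $\Gamma$-parameterization. The analytic sets form the smallest closure algebra, and its classes are the Borel-parameterized ones. Each projective class $\bS^1_n$ is a closure algebra \cite[Section 37]{Kechris95}, and so is the collection of all sets.

\begin{definition}[Measurable separation]
Disjoint sets $A_0,A_1$ are \emph{$\mu$-separated} if some $\mu$-measurable set contains $A_0$ and is disjoint from $A_1$. A closure algebra has \emph{measurable separation} if any two of its members that are disjoint subsets of the same space are $\mu$-separated for every measure $\mu$ on that space.
\end{definition}

\begin{proposition}[Basic closure properties]\label{prop:basic}
A closure algebra $\Gamma$ is closed under Borel images, Borel preimages, countable intersections and countable unions. If all subsets of $[0,1]$ in $\Gamma$ are Lebesgue measurable, then all sets in $\Gamma$ are universally measurable, and so $\Gamma$ has measurable separation.
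\end{proposition}

\begin{proof}
An image is an amalgam of one set. For the preimage of $P$ under $f:\Theta'\to\Theta$, amalgamate $\Theta'$ and $P$ along the graph of $f$ and project to $\Theta'$. For an intersection, let $R$ be the diagonal. For a union of nonempty sets $P_n$, adjoin a factor $\N$ and use $\pi(n,\theta_0,\theta_1,\dots)=\theta_n$.

For the last assertion, split a measure into its atomic and nonatomic parts. Every set is measurable for the first part. If the second is nonzero, its normalization is carried to $\lambda$ by a Borel isomorphism, and Borel isomorphisms preserve $\Gamma$.
\end{proof}

\section{The separation bridge}

Separation lets us run the symmetrization argument on envelopes of the relevant events. The reason is that it makes envelopes respect intersections.

\begin{lemma}[Intersections of envelopes]\label{lem:envelopes}
Let $\Gamma$ be a closure algebra with measurable separation. If $A_1,\dots,A_k\in\Gamma$ have $\mu$-envelopes $E_1,\dots,E_k$, then $\bigcap_iE_i$ is a $\mu$-envelope of $\bigcap_iA_i$.
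\end{lemma}

\begin{proof}
By induction it is enough to treat $k=2$. Let $E$ be an envelope of $A_1\cap A_2$. The sets $A_1\setminus E$ and $A_2\setminus E$ are disjoint members of $\Gamma$. So there is a measurable $M$ with $A_1\subseteq E\cup M$ and $A_2\subseteq E\cup M^c$. Then $E_1\setminus(E\cup M)$ and $E_2\setminus(E\cup M^c)$ are null, and their union contains $(E_1\cap E_2)\setminus E$.
\end{proof}

\begin{theorem}[Separation bridge]\label{thm:bridge}
Let $\Gamma$ be a closure algebra with measurable separation, and let $\C$ be $\Gamma$-parameterized. For all $D$, $m\ge1$ and $\eps>0$,
\[
  (D^m)^*\{S:\exists h\in\C\ \ |\Emp_S(h)-L_D(h)|>\eps\}\le4\,\Pi_\C(2m)\exp(-m\eps^2/8).
\]
In particular, every $\Gamma$-parameterized VC class satisfies $\UC$.
\end{theorem}

\begin{proof}
We may assume $m\eps^2\ge2$, since otherwise the bound exceeds one. For $\sigma\in\{0,1\}^{2m}$ let
\[
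  T_\sigma=\{((x_i,y_i))_{i=1}^{2m}:\exists h\in\C\ \forall i\ \ \one[h(x_i)\ne y_i]=\sigma_i\}.
\]
If $P$ is the parameter set of $\C$, then $T_\sigma$ is the projection of the intersection of $P\times\Z^{2m}$ with a Borel set. Hence $T_\sigma\in\Gamma$. Choose a $D^{2m}$-envelope $E_\sigma$ of each $T_\sigma$.

Let $G$ be the group generated by the swaps of coordinates $i$ and $m+i$, for $1\le i\le m$. It acts on samples and on patterns, preserves $D^{2m}$, and satisfies $gT_\sigma=T_{g\sigma}$. After replacing $E_\sigma$ by the envelope $\bigcap_{g\in G}g^{-1}E_{g\sigma}$, we may assume that $gE_\sigma=E_{g\sigma}$.

Put $K=\Pi_\C(2m)$. Any $K+1$ of the sets $T_\sigma$ have empty intersection. By Lemma~\ref{lem:envelopes}, any $K+1$ of the sets $E_\sigma$ have null intersection. So almost every $z\in\Z^{2m}$ lies in $E_\sigma$ for at most $K$ patterns $\sigma$.

Write $\Delta(\sigma)=\frac1m\bigl|\sum_{i=1}^m(\sigma_{m+i}-\sigma_i)\bigr|$, and define the Borel set
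\[
  H=\bigcup\{E_\sigma:\Delta(\sigma)\ge\eps/2\}.
\]
We have $gz\in H$ exactly when $z\in E_\sigma$ for some $\sigma$ with $\Delta(g\sigma)\ge\eps/2$. For fixed $\sigma$ and uniformly random $g\in G$, Hoeffding's inequality bounds the probability of $\Delta(g\sigma)\ge\eps/2$ by $2\exp(-m\eps^2/8)$. Therefore
\[
  D^{2m}(H)=\int\Pr_g[gz\in H]\,dD^{2m}(z)\le2K\exp(-m\eps^2/8).
\]

Now suppose that $|\Emp_S(h)-L_D(h)|>\eps$ for some $h\in\C$. By Chebyshev's inequality, a ghost sample $S'\sim D^m$ satisfies $|\Emp_{S'}(h)-L_D(h)|\le\eps/2$ with probability at least $1-1/(m\eps^2)\ge1/2$. For every such $S'$ we have $(S,S')\in H$. Thus the bad event is contained in the Borel set $\{S:D^m(H_S)\ge1/2\}$, where $H_S$ is the section of $H$ at $S$. By Fubini's theorem and Markov's inequality, this set has measure at most $2D^{2m}(H)$.
\end{proof}

\section{A witness from any inseparable pair}

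We turn to the converse. The following lemma says that the pattern in which a random sequence visits two thick sets can be made equal to any prescribed Borel function of that same sequence.

\begin{lemma}[Fixed-point lemma]\label{lem:fixed}
Let $\nu$ be a measure on a standard Borel space $W$, and let $A_0,A_1\subseteq W$ be $\nu$-thick. For every Borel map $b=(b_n)_{n\in\N}:W^\N\to\{0,1\}^\N$, the set
\[
  \{u\in W^\N:u_n\in A_{b_n(u)}\text{ for all }n\}
\]
is $\nu^\N$-thick.
\end{lemma}

\begin{proof}
Give $W$ a compatible Polish topology. Let $K\subseteq W^\N$ be a Borel set of positive measure. By Lusin's theorem there is a compact $K_0\subseteq K$ of positive measure on which $b$ is continuous. For $M\subseteq W^\N$ and a finite sequence $w$, write $M[w]=\{v\in W^\N:w^\frown v\in M\}$. We construct compact sets $K_0\supseteq K_1\supseteq\cdots$, bits $t_n$ and points $u_n\in A_{t_n}$ such that
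\begin{equation}\label{eq:invariant}
  \nu^\N\bigl(K_n[u_0,\dots,u_{n-1}]\bigr)>0
  \qquad\text{and}\qquad b_n=t_n\text{ on }K_{n+1}.
\end{equation}

Suppose that $K_n$ and $u_0,\dots,u_{n-1}$ are given. The set $K_n$ is the union of the two compact sets $K_n\cap\{b_n=t\}$, $t=0,1$. At least one of them has a section of positive measure at $(u_0,\dots,u_{n-1})$. Call it $K_{n+1}$, and call the corresponding bit $t_n$. By Fubini's theorem,
\[
  \bigl\{w\in W:\nu^\N\bigl(K_{n+1}[u_0,\dots,u_{n-1},w]\bigr)>0\bigr\}
\]
is a Borel set of positive $\nu$-measure. It therefore meets $A_{t_n}$, and we choose $u_n$ in the intersection. Dependent choice gives the whole sequence $u=(u_n)_{n\in\N}$.

Fix $n$. For every $k\ge n$, the set $K_k\subseteq K_n$ contains a sequence beginning with $u_0,\dots,u_{k-1}$. Since $K_n$ is closed, $u\in K_n$. Hence $u\in K$, and \eqref{eq:invariant} gives $b_n(u)=t_n$ for all $n$. So $u_n\in A_{b_n(u)}$ for all $n$.
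\end{proof}

\begin{theorem}[Disjoint finite sets with thick traces]\label{thm:blocks}
Let $A_0,A_1$ be disjoint subsets of a standard Borel space $W$ that are not $\mu$-separated, for some measure $\mu$. Then there is a family $\F$ of pairwise disjoint nonempty finite subsets of $[0,1]$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $n\ge1$ and $\sigma\in\{0,1\}^n$, the set
\[
  R_\sigma=\{\bar x\in[0,1]^n:\exists h\in\F\ \forall i\ \ h(x_i)=\sigma_i\}
\]
is $\lambda^n$-thick.
\item The class $\HH=\F\cup\{[0,1]\}$ is $\Gamma$-parameterized for every closure algebra $\Gamma$ that contains $A_0$ and $A_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_0,E_1$ be $\mu$-envelopes of $A_0,A_1$. If $E_0\cap E_1$ were null, then $A_0\cup(E_0\setminus E_1)$ would be a measurable separating set. So $\mu(E_0\cap E_1)>0$. Let $\nu$ be $\mu$ conditioned on $E_0\cap E_1$. Both $A_0$ and $A_1$ are $\nu$-thick. An atom of $\nu$ would belong to both, so $\nu$ is nonatomic. Fix a Borel isomorphism
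\[
  \varphi=(\varphi_k)_{k\in\N}:[0,1]\to W^\N
\]
that carries $\lambda$ to $\nu^\N$.

Let $\Theta=\bigsqcup_{n\ge1}[0,1]^n$, and fix a Borel injection $\code:\Theta\to\{0,1\}^\N$. The set of self-describing tuples is
\[
  P=\bigl\{\bar x=(x_1,\dots,x_n)\in\Theta:\ \varphi_k(x_i)\in A_{\code(\bar x)_k}
  \text{ for all }i\le n\text{ and }k\in\N\bigr\}.
\]
Let $\F$ consist of the sets $\{x_1,\dots,x_n\}$ with $\bar x\in P$.

Suppose that $\bar x,\bar y\in P$ have a common entry $x$. For each $k$, the point $\varphi_k(x)$ lies in both $A_{\code(\bar x)_k}$ and $A_{\code(\bar y)_k}$. Since $A_0\cap A_1=\emptyset$, the two codes are equal, and so $\bar x=\bar y$. Thus the members of $\F$ are pairwise disjoint.

For (a), fix $n$. Applying $\varphi$ in each coordinate identifies $([0,1]^n,\lambda^n)$ with the power of $(W,\nu)$ indexed by the countable set $\{1,\dots,n\}\times\N$. Apply Lemma~\ref{lem:fixed} to the Borel map with coordinates $b_{(i,k)}(\bar x)=\code(\bar x)_k$. It shows that
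\begin{equation}\label{eq:thick}
  P\cap[0,1]^n\text{ is }\lambda^n\text{-thick for every }n\ge1.
\end{equation}
In particular $\F$ is infinite. Every finite tuple is therefore missed by some member of $\F$, which proves (a) for $\sigma=0$.

Now let $J=\{i:\sigma_i=1\}$ be nonempty, and let $K\subseteq[0,1]^n$ be a Borel set of positive measure. After removing a null set, we may assume that all tuples in $K$ have distinct entries. By Fubini's theorem, the projection of $K$ to $[0,1]^J$ contains a Borel set of positive measure. By \eqref{eq:thick}, some $\bar x\in K$ has $(x_i)_{i\in J}\in P$. The set $\{x_i:i\in J\}\in\F$ realizes $\sigma$ on $\bar x$, so $K$ meets $R_\sigma$.

For (b), Proposition~\ref{prop:basic} shows that $A=(A_0\times\{0\})\cup(A_1\times\{1\})$ belongs to $\Gamma$. For $i\ge1$ and $k\in\N$, define a Borel map on $\Theta$ by
\[
  f_{i,k}(x_1,\dots,x_n)=\bigl(\varphi_k(x_{\min(i,n)}),\,\code(\bar x)_k\bigr).
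\]
Then $P=\bigcap_{i,k}f_{i,k}^{-1}(A)\in\Gamma$. The evaluator $e(\bar x,x)=\one[x\in\{x_1,\dots,x_n\}]$ is Borel. One additional parameter accounts for the concept $[0,1]$.
\end{proof}

\begin{theorem}[Failure of all four conclusions]\label{thm:witness}
The class $\HH$ of Theorem~\ref{thm:blocks} has VC dimension at most two and satisfies none of $\UC$, $\CG$, $\PAC$ and $\MP$.
\end{theorem}

\begin{proof}
On three points, the patterns $110$ and $011$ could only come from two distinct members of $\F$ that intersect. So no three points are shattered.

\emph{Failure of $\CG$ and $\UC$.} Take the measure $\lambda$ and the target $c=[0,1]$. On each sample in $R_{(1,\dots,1)}$, some $h\in\F$ agrees with $c$, although $\lambda(h\triangle c)=1$. These samples have outer probability one at every sample size.

\emph{Failure of $\PAC$.} Suppose that $\Alg$ witnesses $\PAC$. Choose $m$ so that, under every distribution, the excess error of $\Alg$ is greater than $1/8$ with outer probability less than $1/8$. Let $D$ draw $x$ from $\lambda$ and, independently, give it the label $1$ with probability $2/3$. The concept $[0,1]$ has error $1/3$, and every member of $\F$ has error $2/3$. So there is a Borel set $G\subseteq\Z^m$ with $D^m(G)>7/8$ on which $\Alg$ outputs $[0,1]$.

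For $z\in\Z^N$ let $D_z=\frac1N\sum_i\delta_{z_i}$. The quantity
\[
  D_z^m(G)=N^{-m}\sum_{i_1,\dots,i_m}\one_G(z_{i_1},\dots,z_{i_m})
\]
is a Borel function of $z$. When $z\sim D^N$, each term with distinct indices has expectation $D^m(G)$. For large $N$ the expectation of $D_z^m(G)$ is thus at least $3/4$, and so $D_z^m(G)\ge1/2$ with probability at least $1/2$. For large $N$ it is also true, with probability greater than $1/2$, that at least a quarter of the labels in $z$ are $0$. The Borel set of $z$ with both properties has positive measure. For some label vector $\sigma$, its section at $\sigma$ has positive $\lambda^N$-measure and hence meets $R_\sigma$.

We obtain a sample $z$ that has both properties and is labelled by a member of $\F$. Under $D_z$ the optimal error in $\HH$ is $0$, while $[0,1]$ has error at least $1/4$. The learner outputs $[0,1]$ with probability at least $1/2$. This contradicts the choice of $m$.

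\emph{Failure of $\MP$.} We use the usual no-free-lunch average. Let $\Alg_m$ be universally measurable, where $m\ge1$, and put $N=2m$. For $\sigma\in\{0,1\}^N$ and $\bar x\in[0,1]^N$ define
\[
  r_\sigma(\bar x)=N^{-m-1}\sum_{i_1,\dots,i_m,\,j}
  \one\bigl[\Alg_m\bigl((x_{i_l},\sigma_{i_l})_{l=1}^m,x_j\bigr)\ne\sigma_j\bigr].
\]
Borel preimages of universally measurable sets are universally measurable, so $r_\sigma$ is $\lambda^N$-measurable. At least half of the terms have $j\notin\{i_1,\dots,i_m\}$, and each of these has average $1/2$ over $\sigma$. Hence the finitely many measurable sets $\{r_\sigma\ge1/4\}$ cover $[0,1]^N$. One of them has positive measure, and so contains a point $\bar x\in R_\sigma$. Let $c\in\F$ realize $\sigma$ on $\bar x$. For the target $c$ and the measure $\frac1N\sum_i\delta_{x_i}$, the prediction error of $\Alg_m$ is $r_\sigma(\bar x)\ge1/4$.
\end{proof}

\begin{remark}
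The family $\F$ alone has VC dimension one and already violates $\UC$ and $\MP$, by the same arguments. Strengthening finite VC dimension to finite Littlestone dimension does not help either. The class $\HH$ can be learned online with two mistakes, since at most two of its concepts contain any given point.
\end{remark}

\section{Closure under amalgamation}

The last two sections together determine which closure algebras support the fundamental theorem. We state the criterion and then compare it with null-measurability.

\subsection{The exact criterion}

Recall from \cite{Gupta26} that $\C$ satisfies $\WBm$ if the event
\[
  \{(S,S')\in\X^m\times\X^m:\exists h\in\C\ \ \Emp_{S'}(h)-\Emp_S(h)\ge\eps/2\},
\]
with both samples labelled by $c$, is $\mu^{2m}$-measurable for all $\mu$, all Borel targets $c$, all $m$ and all $\eps>0$.

\begin{theorem}[Criterion for closure algebras]\label{thm:criterion}
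For a closure algebra $\Gamma$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ has measurable separation.
\item Every $\Gamma$-parameterized VC class satisfies $\UC$.
\item Every $\Gamma$-parameterized VC class satisfies $\CG$.
\end{enumerate}
Under $\Unif$, and in particular in ZFC, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item Every $\Gamma$-parameterized VC class satisfies $\PAC$.
\end{enumerate}
If $\Gamma$ is closed under complements, then (i)--(iii) are also equivalent to each of:
\begin{enumerate}[label=(\roman*),start=5]
\item Every subset of $[0,1]$ in $\Gamma$ is Lebesgue measurable.
\item Every $\Gamma$-parameterized class satisfies $\WBm$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:bridge} gives (i)$\Rightarrow$(ii). Condition (ii) implies (iii), and under $\Unif$ it implies (iv) by \eqref{eq:erm}. If (i) fails, then Theorems~\ref{thm:blocks} and~\ref{thm:witness} refute both (iii) and (iv).

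Let $\Gamma$ be closed under complements. A set that is $\lambda$-separated from its complement is measurable, so (i) implies (v). By Proposition~\ref{prop:basic}, (v) makes all sets in $\Gamma$ universally measurable. This gives (i), and it gives (vi) because the ghost-gap events of a $\Gamma$-parameterized class lie in $\Gamma$.

Finally assume (vi), and let $A\subseteq[0,1]$ be in $\Gamma$. As in \cite{Gupta26}, consider the class $\{\emptyset\}\cup\{\{a\}:a\in A\}$. Its event for $c=\emptyset$, $m=1$ and $\eps=1$ is $\{(x,y):y\in A\setminus\{x\}\}$. This set is $\lambda^2$-measurable, so some section $A\setminus\{x\}$ is measurable. Hence $A$ is measurable.
\end{proof}

Thus, among algebras closed under complements, no proof of the fundamental theorem can reach further than the condition $\WBm$.

\subsection{There is no largest algebra}

Without complements, separation is strictly weaker than measurability. To show this we use a partition of $[0,1]$ that is generic for analytic families of countable conditions. The next lemma is a perfect-set argument in the style of Przymusi\'nski's work on $n$-cardinality \cite{Prz78}. We claim no novelty for it and include a proof for completeness.

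\begin{lemma}[ZFC]\label{lem:hitting}
Let $V$ be Polish, let $\B\subseteq V^\N$ be analytic, and let $s\subseteq V$ have cardinality less than $2^{\aleph_0}$. If every member of $\B$ has a coordinate in $s$, then the same is true for some countable subset of $s$.
\end{lemma}

\begin{proof}
Suppose not. Write $\B=f(\N^\N)$ with $f=(f_i)_{i\in\N}$ continuous. Recursively choose $w_\alpha\in\N^\N$, $\alpha<\omega_1$, so that $f(w_\alpha)$ has no coordinate in the countable set $s\cap\{f_i(w_\beta):\beta<\alpha,\ i\in\N\}$. Each point of $s$ is then a coordinate of $f(w_\alpha)$ for at most one $\alpha$. In particular the $w_\alpha$ are distinct. Discarding countably many of them leaves a nonempty set $\Omega$ without isolated points.

Call a clopen set $U$ that meets $\Omega$ \emph{$i$-fixed} if $f_i$ is constant on $U\cap\Omega$, and \emph{$i$-free} if it has no $i$-fixed subset. Both properties pass to clopen subsets that meet $\Omega$, and every such $U$ has a subset with one of them. The constant value on an $i$-fixed set is not in $s$, because it is taken at more than one $w_\alpha$. Moreover, if $U$ is $i$-free and $U'$ meets $\Omega$, there are $w\in U\cap\Omega$ and $w'\in U'\cap\Omega$ with $f_i(w)\ne f_i(w')$. By continuity we can shrink $U$ and $U'$ around these points so that $f_i(U)\cap f_i(U')=\emptyset$.

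Using finitely many such steps at each level, build clopen sets $U_\tau$, $\tau\in\{0,1\}^{<\N}$, that meet $\Omega$. We arrange that $U_{\tau0}$ and $U_{\tau1}$ are disjoint subsets of $U_\tau$, that $U_\tau$ has diameter at most $2^{-|\tau|}$, and that for all $i\le|\tau|$:
\begin{itemize}
\item $U_\tau$ is $i$-fixed or $i$-free;
\item if $U_\tau$ is $i$-free, then $f_i(U_\tau)\cap f_i(U_{\tau'})=\emptyset$ for every other $\tau'$ of the same length.
\end{itemize}
For $\xi\in\{0,1\}^\N$, let $v_\xi$ be the point of $\bigcap_nU_{\xi|n}$. It lies in the closure of $U_{\xi|n}\cap\Omega$ for every $n$. Suppose that $f_i(v_\xi)\in s$. By continuity no $U_{\xi|n}$ is $i$-fixed, so $U_{\xi|n}$ is $i$-free for all $n\ge i$. Hence $f_i(v_{\xi'})\ne f_i(v_\xi)$ for all $\xi'\ne\xi$. Consequently at most $|s|\cdot\aleph_0<2^{\aleph_0}$ branches $\xi$ give a sequence $f(v_\xi)$ with a coordinate in $s$. By hypothesis every branch does, a contradiction.
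\end{proof}

A \emph{condition} is a sequence $((y_i,t_i))_{i\in\N}$ in $[0,1]\times\{0,1\}$ such that $y_i=y_j$ implies $t_i=t_j$. A partial function $p$ from $[0,1]$ to $\{0,1\}$ \emph{refutes} the condition if $p(y_i)=1-t_i$ for some $i$.

\begin{lemma}[ZFC]\label{lem:generic}
There is a function $\chi:[0,1]\to\{0,1\}$ with the following property. Whenever $\chi$ refutes every member of an analytic set of conditions, so does some restriction of $\chi$ to a countable set.
\end{lemma}

\begin{proof}
Enumerate the analytic sets of conditions as $\B_\alpha$, $\alpha<2^{\aleph_0}$. We build increasing partial functions $p_\alpha$ with $|p_\alpha|\le|\alpha|+\aleph_0$, starting from the empty function and taking unions at limits. If some member of $\B_\alpha$ is not refuted by $p_\alpha$, add its pairs $(y_i,t_i)$ to form $p_{\alpha+1}$. No extension of $p_{\alpha+1}$ refutes that member. Otherwise put $p_{\alpha+1}=p_\alpha$. In that case Lemma~\ref{lem:hitting}, applied to $s=\{(y,1-p_\alpha(y)):y\in\operatorname{dom}p_\alpha\}$, gives a countable restriction of $p_\alpha$ that refutes all of $\B_\alpha$. Let $\chi$ be any total function extending all the $p_\alpha$.
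\end{proof}

For the rest of this section, fix such a $\chi$ and put $A_t=\chi^{-1}(t)$. Both sets meet every uncountable Borel set $K$. Indeed, the constant conditions with value $(y,t)$, for $y\in K$, cannot all be refuted by a countable partial function. So $A_0$ and $A_1$ are both $\lambda$-thick. They are not $\lambda$-separated, and neither is measurable.

\begin{theorem}[No largest algebra; ZFC]\label{thm:nolargest}
There are closure algebras $\Gamma_0$ and $\Gamma_1$ such that:
\begin{enumerate}[label=(\alph*)]
\item for each $t$, every $\Gamma_t$-parameterized VC class satisfies $\UC$, $\CG$ and $\PAC$;
\item for each $t$, some $\Gamma_t$-parameterized VC class violates $\WBm$;
\item every closure algebra that contains $\Gamma_0\cup\Gamma_1$ parameterizes a VC class that satisfies none of $\UC$, $\CG$ and $\PAC$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $B\subseteq\Theta\times[0,1]^\N$ and $Y\subseteq[0,1]$, write
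\[
  B(Y)=\{\theta:\exists y\in Y^\N\ (\theta,y)\in B\}.
\]
Let $\Gamma_t$ consist of the sets $B(A_t)$ with $B$ analytic. It contains the Borel sets and $A_t$. It is closed under amalgams, because countably many witnesses $y$ can be interleaved into one, and the remaining conditions on them are analytic. Part (b) follows from the singleton class over $A_t$, as at the end of the proof of Theorem~\ref{thm:criterion}. Part (c) follows from Theorems~\ref{thm:blocks} and~\ref{thm:witness}.

For (a), it suffices to prove measurable separation. Let $B(A_t)$ and $B'(A_t)$ be disjoint. Consider the conditions
\[
  \bigl((y_0,t),(y_0',t),(y_1,t),(y_1',t),\dots\bigr)
\]
for which some $\theta$ satisfies $(\theta,y)\in B$ and $(\theta,y')\in B'$. They form an analytic set, and by disjointness $\chi$ refutes all of them. So there is a countable $s\subseteq A_{1-t}$ such that each of these conditions mentions a point of $s$. Put $Y=[0,1]\setminus s$, a Borel superset of $A_t$. Then $B(Y)$ and $B'(Y)$ are disjoint analytic supersets of the two given sets. The set $B(Y)$ is universally measurable, and it separates them.
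\end{proof}

\subsection{Finite amalgamation}

The constructors in \cite{Gupta26} have finitely many inputs. The same partition shows that countably many inputs are needed in Theorem~\ref{thm:blocks}.

\begin{proposition}[ZFC]\label{prop:finite}
Let $\C$ be a VC class whose parameter set is obtained from Borel sets and the inseparable pair $A_0,A_1$ by finitely many finite amalgams. Then $\C$ is contained in a Borel-parameterized VC class, and hence satisfies $\UC$.
\end{proposition}

\begin{proof}
Unwinding the amalgams, we can write
\[
  \C=\{e(\theta,\cdot):\theta\in\Theta,\ \chi(y_i(\theta))=t_i\text{ for }1\le i\le k\},
\]
where $\Theta$ is standard Borel, $e$ and the $y_i$ are Borel maps, and $k\ge1$. Call the pairs $(y_i(\theta),t_i)$ the \emph{requirements} of $\theta$. Let $d$ be the VC dimension of $\C$. Consider those conditions that list, periodically, the requirements of $2^{d+1}$ parameters in $\Theta$ whose concepts shatter some set of $d+1$ points. These conditions form an analytic set, and $\chi$ refutes all of them. So does some countable restriction $p$ of $\chi$.

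Let $\Theta'$ be the Borel set of parameters whose requirements, together with $p$, form a function. The class $\C'=\{e(\theta,\cdot):\theta\in\Theta'\}$ contains $\C$. Suppose that $\C'$ shatters $N$ points, and choose one parameter in $\Theta'$ for each of the $2^N$ patterns. Extend $p$ by independent fair bits at the finitely many new points that these parameters mention. Each parameter has all its requirements met with probability at least $2^{-k}$. So some extension meets the requirements of at least $2^{N-k}$ of them. By the choice of $p$, their concepts shatter no set of $d+1$ points. Thus $2^{N-k}\le\sum_{i\le d}\binom Ni$, which bounds $N$. Theorem~\ref{thm:bridge}, for the algebra of analytic sets, now gives $\UC$ for $\C'$ and hence for $\C$.
\end{proof}

\section{Consequences for the fundamental theorem}

\subsection{Arbitrary classes}

\begin{theorem}[Main theorem]\label{thm:main}
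The following hold in ZF+DC.
\begin{enumerate}[label=(\alph*)]
\item These statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every set of reals is Lebesgue measurable;
\item every VC class satisfies $\UC$;
\item every VC class satisfies $\CG$;
\item every VC class satisfies $\MP$.
\end{enumerate}
\item Every VC class satisfies $\PAC$ if and only if both $\LM$ and $\Unif$ hold.
\end{enumerate}
All these equivalences remain true if only classes of VC dimension at most two are considered.
\end{theorem}

\begin{proof}
If $\LM$ fails, some subset of $[0,1]$ is not $\lambda$-separated from its complement. Theorems~\ref{thm:blocks} and~\ref{thm:witness} then give a class of VC dimension at most two that violates $\UC$, $\CG$, $\MP$ and $\PAC$.

Assume $\LM$. Proposition~\ref{prop:basic}, applied to the algebra of all sets, shows that every subset of a standard Borel space is universally measurable. Theorem~\ref{thm:bridge} gives (ii) and (iii). If $\Unif$ also holds, then \eqref{eq:erm} gives $\PAC$ for every VC class.

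For (iv) we use the one-inclusion predictor of Haussler, Littlestone and Warmuth \cite{HLW94}. For a class of VC dimension $d$, they show that the one-inclusion graph of each finite trace has an orientation with out-degrees at most $d$. The resulting predictor makes at most $d$ leave-one-out mistakes on any $m+1$ examples labelled by a concept in the class. No choice is needed to define it: fix a linear order on $\X$ by embedding it in $\R$, and for each finite trace take the lexicographically first such orientation. Under $\LM$ the predictor is universally measurable. By exchangeability its prediction error is at most $d/(m+1)$.

It remains to derive $\Unif$ from the learnability statement in (b). Given a nonempty relation $R\subseteq\R^2$, consider the class
\[
  \C_R=\bigl\{\{x,(x,y)\}:(x,y)\in R\bigr\}
\]
on the disjoint union $\R\sqcup\R^2$. Its concepts have two elements, so its VC dimension is at most two. Let $\Alg$ witness $\PAC$. Choose $m$ so that, under every distribution, the excess error is greater than $1/2$ with outer probability less than one. For $x$ in the domain of $R$, take the point mass at the example $x$ with label $1$. The optimal error is $0$, and only one sample of size $m$ can occur. On that sample $\Alg$ must output a concept containing $x$, say $\{x,(x,f(x))\}$. The function $f$ uniformizes $R$.
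\end{proof}

\begin{remark}[Where the full theorem holds]
Determinacy of games on the reals implies both $\LM$ and $\Unif$, so together with DC it implies all four conclusions for every VC class. In contrast, proper learnability of all VC classes fails if $V=L(\R)$, even when $\LM$ holds there. The reason is the following standard argument. In $L(\R)$, a function uniformizing the relation ``$y$ is not ordinal definable from $x$'' is itself ordinal definable from some real $x_0$, and so cannot be defined at $x_0$. Hence all reals are ordinal definable from $x_0$. The reals are then well-orderable, and $\LM$ fails.
\end{remark}

\subsection{Projective classes}

We now return to ZFC and restrict attention to definable classes. A $\bP^1_1$ (coanalytic) parameter set has the form $\{\theta:\forall y\ (\theta,y)\in B\}$ with $B$ Borel, so it selects the hypotheses that meet a Borel specification at all inputs. A $\bP^1_2$ set is defined by a $\forall\exists$ specification. Since the evaluator may ignore a coordinate, the classes with $\bP^1_n$ parameter sets are exactly the $\bS^1_{n+1}$-parameterized classes.

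Say that \emph{the fundamental theorem holds for $\bP^1_n$} if every VC class with such a parameter set satisfies $\PAC$. By Theorem~\ref{thm:criterion}, it is equivalent to require $\UC$, or $\CG$, or that $\bS^1_{n+1}$ have measurable separation.

\begin{theorem}[Projective levels; ZFC]\label{thm:projective}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The fundamental theorem holds for $\bP^1_1$ if and only if every $\bS^1_2$ set of reals is Lebesgue measurable.
\item If it holds for $\bP^1_2$, then $\omega_1$ is an inaccessible cardinal in $L$.
\item It holds for every $\bP^1_n$ if and only if every projective set of reals is Lebesgue measurable.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) and (c), measurability implies separation by Proposition~\ref{prop:basic}. For the converse in (c), observe that a projective set and its complement lie in a common $\bS^1_n$.

For the converse in (a), assume that $\bS^1_2$ has measurable separation, and let $A\subseteq[0,1]$ be $\bS^1_2$. Kond\^o's theorem says that every $\bP^1_1$ relation has a $\bP^1_1$ uniformization \cite[Section 36]{Kechris95}. So there is a function $g:A\to\{0,1\}^\N$ whose graph $Q$ is $\bP^1_1$. For each $k$, the sets $\{x\in A:g(x)_k=1\}$ and $\{x\in A:g(x)_k=0\}$ are disjoint and $\bS^1_2$. Let $M_k$ be a $\lambda$-measurable set that contains the first and is disjoint from the second. Then $\tilde g=(\one_{M_k})_{k\in\N}$ is a $\lambda$-measurable function on $[0,1]$ that extends $g$, and
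\[
  A=\{x:(x,\tilde g(x))\in Q\}.
\]
The set $Q$ is universally measurable. In particular it is measurable for the image of $\lambda$ under $x\mapsto(x,\tilde g(x))$, and therefore $A$ is Lebesgue measurable.

For (b), part (a) shows that all $\bS^1_2$ sets are measurable. Suppose that $\omega_1$ is not inaccessible in $L$. Then $\omega_1=\omega_1^{L[a]}$ for some real $a$. Raisonnier proved that these two assumptions yield a $\bS^1_3$ rapid filter $\mathcal G$ on $\N$ containing the cofinite sets \cite{Raisonnier84}. Talagrand proved that no rapid filter is measurable for the coin-tossing measure on $\{0,1\}^\N$ \cite{Talagrand80}. Since $\mathcal G$ is invariant under finite changes, it has an envelope with the same invariance. By the zero--one law this envelope has measure $0$ or $1$, so $\mathcal G$ is thick. Complementation preserves the measure, so $\{\N\setminus y:y\in\mathcal G\}$ is also a thick $\bS^1_3$ set. It is disjoint from $\mathcal G$. Two disjoint thick sets are not separated, which contradicts measurable separation for $\bS^1_3$.
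\end{proof}

Measurability of $\bS^1_2$ sets fails in $L$ and follows from Martin's Axiom with $2^{\aleph_0}>\aleph_1$ \cite{Jech03}. So the fundamental theorem for coanalytic parameter sets is independent of ZFC.

\begin{corollary}[Consistency strength]\label{cor:strength}
The following theories are equiconsistent:
\begin{enumerate}[label=(\roman*)]
\item ZFC + ``there is an inaccessible cardinal'';
\item ZF + DC + ``every VC class satisfies $\UC$'';
\item ZFC + ``the fundamental theorem holds for every $\bP^1_n$'';
\item ZFC + ``the fundamental theorem holds for $\bP^1_2$''.
\end{enumerate}
\end{corollary}

\begin{proof}
From (i), Solovay constructs a model of ZF+DC+$\LM$ and a model of ZFC in which all projective sets are measurable \cite{Solovay70}. By Theorems~\ref{thm:main} and~\ref{thm:projective}, the first satisfies (ii), and the second satisfies (iii) and (iv). Conversely, (iii) implies (iv), and (iv) implies that $L$ satisfies (i). Finally, (ii) implies $\LM$ by Theorem~\ref{thm:main}, and Shelah proved that ZF+DC+$\LM$ makes $\omega_1$ inaccessible in $L$ \cite{Shelah84}.
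\end{proof}

\section{Discussion and open problems}

\paragraph{The limit of the Borel--analytic bridge.}
The bridge of \cite{Gupta26} covers analytic parameter sets. By Theorem~\ref{thm:projective}, ZFC cannot extend its conclusion to the next projective level by any method. Subclasses of a Borel-parameterized VC class are unaffected, since $\UC$ passes to subclasses. The difficulty arises only when a non-analytic constraint on the parameters is what makes the VC dimension finite.

\paragraph{Closure algebras.}
The closure problem in \cite{Gupta26} asks which constructors preserve the hypothesis $\WBm$. We have answered the corresponding question about the conclusion of the theorem, for algebras closed under countable amalgamation. In the presence of complements, the hypothesis and the conclusion hold for the same algebras. Without complements they do not, and two algebras that each support the theorem can be incompatible.

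\paragraph{Relationship to other independence results.}
Learnability is known to be independent of ZFC for expectation maximization \cite{BHMSY19} and for deterministic proper learning from positive examples \cite{BMM26}. Those results concern particular problems in other learning models. Theorem~\ref{thm:main} concerns the basic theorem of ordinary binary classification and identifies the axiom to which it is equivalent.

\begin{openproblem}[Dimension one]
Uniform convergence for all classes of VC dimension one already implies $\LM$, but our witness against $\CG$ uses dimension two. Does $\CG$ for all classes of dimension one imply $\LM$ over ZF+DC?
\end{openproblem}

\begin{openproblem}[Higher levels]
For $n\ge2$, does the fundamental theorem for $\bP^1_n$ imply that all $\bS^1_{n+1}$ sets are measurable? The proof for $n=1$ relies on Kond\^o's theorem.
\end{openproblem}

\begin{openproblem}[Measurable predictors]
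If a closure algebra $\Gamma$ has measurable separation, does every $\Gamma$-parameterized VC class satisfy $\MP$? The converse follows from Theorems~\ref{thm:blocks} and~\ref{thm:witness}. The obstacle is that the separating sets may depend on the measure.
\end{openproblem}

\end{document}
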